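\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\rank}{rank}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Dt}{\widetilde{D}}
\newcommand{\ct}{\widetilde{\chi}}
\newcommand{\Ut}{\widetilde{U}}
\newcommand{\Gh}{\widehat{G}}
\newcommand{\ps}{p_{\operatorname{succ}}}
\begin{document}

\title{Strong converse bounds for feedback-assisted classical communication beyond entanglement-breaking channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ding and Wilde bounded the success probability of communication over an entanglement-breaking channel with classical feedback in terms of the sandwiched R\'enyi Holevo information. We extend their bound to every finite-dimensional channel, for protocols without initial entanglement. The extension uses a single-letter quantity that also counts the entanglement created by one channel use, and that equals theirs for entanglement-breaking channels. It follows that Wilde's entanglement-of-formation bound on the feedback-assisted capacity, and the maximum output entropy bound, are exponential strong converse bounds. We also show that the original inequality holds unchanged for two further families: tensor products of flagged mixtures of a noiseless and an entanglement-breaking channel, and unital qubit channels whose Pauli weights $p_0\geq p_1\geq p_2\geq p_3$ satisfy $p_2^2(p_0+p_1)\leq p_1^2(p_2+p_3)$. For both families, feedback changes neither the capacity nor the strong converse exponent. The second family contains channels of full Kraus rank arbitrarily close to the identity.
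\end{abstract}

\section{Introduction}

A receiver who can talk back to the sender gains nothing in capacity over a classical memoryless channel. A quantum channel, however, can distribute entanglement, and feedback can help the parties to use that entanglement in later transmissions. There are indeed quantum channels whose classical capacity is increased by classical feedback \cite{BDSS06,SS09}. Two questions follow:
\begin{enumerate}
\item Above which rates must every feedback-assisted protocol fail, and how quickly?
\item For which channels are these limits the same as without feedback?
\end{enumerate}

Without feedback, product codewords achieve the Holevo information $\chi(\N)$ of a channel $\N$, and the capacity is the regularization of $\chi$ \cite{Hol98,SW97}. A \emph{weak converse} bound is a rate above which the error probability cannot tend to zero. An \emph{exponential strong converse} bound is a rate above which the success probability decays exponentially in the number of channel uses. Cheng and Tomamichel \cite{CT26} and Beigi and Tomamichel \cite{BT26} recently proved that the unassisted capacity of every finite-dimensional channel is a bound of the second kind.

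Less is known about the capacity $C_{\leftarrow}(\N)$ with classical feedback. Bowen and Nagarajan \cite{BN05} showed that it equals $\chi(\N)$ when $\N$ is entanglement-breaking (EB). For these channels, Ding and Wilde \cite{DW18} proved that every $n$-round protocol of rate $R$ satisfies
\begin{equation}
\ps\leq 2^{-n\frac{\alpha-1}{\alpha}\left(R-\ct_\alpha(\N)\right)}
\label{eq:DW}
\end{equation}
for all $\alpha>1$, where $\ct_\alpha$ is the sandwiched R\'enyi Holevo information. By a theorem of Mosonyi and Ogawa \cite{MO17}, the resulting exponent is optimal. The proof of \eqref{eq:DW} depends on the sender and receiver remaining unentangled throughout the protocol.

Several bounds apply when entanglement does arise. The entanglement-assisted capacity is a strong converse bound even with quantum feedback \cite{CMW16}. Ding, Quek, Shor, and Wilde \cite{DQSW19} proved that $\max_\rho H(\N(\rho))$ is a weak converse bound. Ding et al.\ \cite{DKQ23} obtained strong converse bounds from the partial transpose. These give the strong converse for the erasure channel, whose optimal success probability is now known exactly \cite{Wil26b}. The work closest to ours is that of Wilde \cite{Wil26a}. By tracking the sum of the receiver's information and the shared entanglement of formation $E_F$, he proved the weak converse bound
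\begin{equation}
C_\leftarrow(\N)\leq U(\N)\equiv\max_{\{p(x),\phi^x_{A'A}\}}\Big[I(X;B)+\sum_x p(x)\,E_F\big(\N_{A\to B}(\phi^x_{A'A})\big)\Big].
\label{eq:U}
\end{equation}
Here the states $\phi^x$ are pure, and $I(X;B)$ is the Holevo information of the ensemble $\{p(x),\N(\phi^x_A)\}$. An equivalent expression appeared in the work of Winter and Yang on potential capacities \cite{WY16}. Wilde used it to find the capacity of flagged mixtures of noiseless and EB channels.

In this paper we remove the EB assumption from \eqref{eq:DW} in two ways. We first prove a bound for all channels that reduces to \eqref{eq:DW} for EB channels and makes \eqref{eq:U} an exponential strong converse bound. We then prove \eqref{eq:DW} itself for a region of unital qubit channels, including channels for which \eqref{eq:U} is not tight.

\section{Summary of Results}

All systems are finite-dimensional, and the parties share no initial entanglement. In Section~\ref{sec:renyi} we define a single-letter quantity $\Ut_\alpha(\N)$, which equals $\ct_\alpha(\N)$ for EB channels. Our results are as follows.

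\begin{itemize}
\item For every channel and every $\alpha>1$, inequality \eqref{eq:DW} holds with $\Ut_\alpha$ in place of $\ct_\alpha$ (Theorem~\ref{thm:main}). The success probability therefore decays exponentially above $U(\N)$, above its regularization, and above $\max_\rho H(\N(\rho))$ (Corollary~\ref{cor:sc}).
\item For tensor products of flagged mixtures of a noiseless and an EB channel, $\Ut_\alpha=\ct_\alpha$. This gives their exact strong converse exponent (Corollary~\ref{cor:flag}).
\item Every unital qubit channel satisfies \eqref{eq:DW} for $\alpha\geq2$. If its Pauli weights $p_0\geq p_1\geq p_2\geq p_3$ obey
\begin{equation}
p_2^2\,(p_0+p_1)\leq p_1^2\,(p_2+p_3),
\label{eq:region}
\end{equation}
then it satisfies \eqref{eq:DW} for all $\alpha>1$ (Theorem~\ref{thm:qubit}). In that case $C_\leftarrow(\N)=1-h_2(p_2+p_3)$, where $h_2$ is the binary entropy, and we again obtain the exact exponent (Corollary~\ref{cor:qubit}).
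\end{itemize}
We know of no earlier determination of $C_\leftarrow$ for a qubit channel of full Kraus rank that is not EB.

The proofs proceed in the following steps.
\begin{enumerate}
\item As in \cite{DW18}, we compare the protocol with one in which the channel has a fixed output. We measure the difference by a R\'enyi counterpart of the potential in \cite{Wil26a}. It dominates the sandwiched R\'enyi relative entropy of the receiver's states and does not increase under feedback.
\item A reduction lemma removes the receiver's memory from the analysis of one channel use. It does so for all Kraus operators at once, so that the Kraus representation can be chosen afterwards. Each use then raises the potential by a single-letter amount.
\item For unital qubit channels we argue backwards from the decoder. We bound a power of the operator that represents eventual success, and we do so only on separable states. Operator convexity handles the orders $\alpha\geq2$. A change of measure on the Pauli errors then reaches lower orders.
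\end{enumerate}

\section{Preliminaries}

\subsection{States, norms, and channels}

Logarithms are binary. Subscripts denote marginals, and identity maps are omitted. For $p>0$ we write $\|X\|_p\equiv(\Tr|X|^p)^{1/p}$. The entanglement of formation $E_F(\rho_{AB})$ is the minimum of $\sum_jw_jH(\psi^j_B)$ over decompositions $\rho=\sum_jw_j\psi^j$ into pure states. A channel is EB exactly when it has a Kraus representation by operators of rank one.

Given $\alpha>1$, we always set
\begin{equation}
s\equiv\frac{\alpha-1}{\alpha}\in(0,1),\qquad \beta\equiv\frac1{1+s}\in\big(\tfrac12,1\big).
\end{equation}
Thus $s\beta=1-\beta$, and H\"older's inequality gives
\begin{equation}
\|XY\|_{2\beta}\leq\|X\|_2\,\|Y\|_{2/s}.
\label{eq:holder}
\end{equation}

\subsection{Protocols with classical feedback}
\label{sec:protocol}

We use the model of \cite{DW18}. Alice holds a uniformly random message $m\in\{1,\dots,M\}$, and both parties may keep quantum memories of any finite size. Starting from trivial systems, they alternate the following two steps $n$ times.

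In a \emph{feedback step}, Bob applies an instrument and reports its outcome, and Alice applies a channel depending on that outcome and on $m$. Indexing by the Kraus operators of the instrument, we write the step as
\begin{equation}
\Lambda(\rho)=\sum_u\mathcal{E}_u\big(L_u\rho L_u^\dagger\big),\qquad\sum_uL_u^\dagger L_u=I.
\label{eq:fb}
\end{equation}
The $\mathcal E_u$ are channels on Alice's side. The $L_u$ act on Bob's side and do not depend on $m$. Bob's marginal evolves under $\mathcal L(\cdot)\equiv\sum_uL_u(\cdot)L_u^\dagger$.

In a \emph{channel step}, Alice holds $A'A$ and Bob holds $B'$. She sends $A$ through $\N_{A\to B}$, after which she holds $A'$ and he holds $BB'$.

Finally Bob measures a POVM $\{D^m\}$. The rate is $R=\frac1n\log M$, and $\ps$ is the average probability that his outcome is $m$. The \emph{strong converse exponent} $E_\leftarrow(\N,R)$ is the infimum of $\limsup_n-\frac1n\log\ps$ over sequences of protocols with asymptotic rate at least $R$.

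Fix a state $\sigma_B>0$. Bob's \emph{reference state} $\Sigma$ is the state he would hold if every channel output were replaced by $\sigma$. It evolves by $\Sigma\mapsto\mathcal L(\Sigma)$ and $\Sigma\mapsto\sigma\otimes\Sigma$, and it is independent of $m$. If $\Sigma>0$, then the support of $\mathcal L(\Sigma)$ contains the range of every $L_u$. By restricting Bob's space to this support after each feedback step, we may assume $\Sigma>0$ throughout.

\subsection{R\'enyi quantities}
\label{sec:renyi}

For a state $\omega$ and $\Sigma>0$, the sandwiched R\'enyi relative entropy \cite{MDSFT13,WWY14} is given by
\begin{equation}
2^{s\Dt_\alpha(\omega\|\Sigma)}=\big\|\Sigma^{-s/2}\omega\Sigma^{-s/2}\big\|_\alpha
=\max_{T\geq0,\ \|T\|_\Sigma\leq1}\Tr[\omega T],
\qquad\|T\|_\Sigma\equiv\big\|\Sigma^{s/2}T\Sigma^{s/2}\big\|_{1/s}.
\label{eq:dual}
\end{equation}
The second equality is duality of Schatten norms. The quantity $\Dt_\alpha$ obeys data processing \cite{FL13,Bei13} and decreases to the relative entropy $D$ as $\alpha\searrow1$. The R\'enyi Holevo information can be written as \cite{WWY14,DW18}
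\begin{equation}
\ct_\alpha(\N)=\inf_{\sigma>0}\max_\rho\Dt_\alpha(\N(\rho)\|\sigma),
\label{eq:radius}
\end{equation}
where $\sigma$ and $\rho$ are states. It is superadditive under tensor products \cite{Bei13} and tends to $\chi(\N)$ as $\alpha\searrow1$ \cite{DW18}. For every channel, product codewords without feedback already give \cite{MO17}
\begin{equation}
E_\leftarrow(\N,R)\leq\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\big(R-\ct_\alpha(\N)\big).
\label{eq:MO}
\end{equation}

To account for entanglement, we replace the pairing $\Tr[\omega T]$ in \eqref{eq:dual} by
\begin{equation}
G(\omega,T)\equiv\big\|T^{1/2}\omega T^{1/2}\big\|_\beta=\big\|\omega^{1/2}T^{1/2}\big\|_{2\beta}^2,\qquad\omega,T\geq0.
\end{equation}
This function is symmetric. It is homogeneous and superadditive in each argument, because $\|\cdot\|_\beta$ is concave on positive operators when $\beta<1$. It also satisfies
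\begin{gather}
G(L\omega L^\dagger,T)=G(\omega,L^\dagger TL),\label{eq:G1}\\
\Tr[\omega T]\leq G(\omega,T)\leq(\rank\omega)^s\Tr[\omega T],\label{eq:G2}\\
G(\omega,T)\leq(\Tr\omega)^s\Tr[\omega^{1-s}T],\qquad G(\omega,T)\leq\|T\|_\Sigma\Tr[\omega\Sigma^{-s}].\label{eq:G3}
\end{gather}
Here \eqref{eq:G1} holds because $XX^\dagger$ and $X^\dagger X$ have the same nonzero spectrum, \eqref{eq:G2} compares $\|\cdot\|_\beta$ with $\|\cdot\|_1$, and both parts of \eqref{eq:G3} follow from \eqref{eq:holder}.

Let $\rho_{AB}\geq0$, with Alice holding $A$ and Bob holding $B$. For $T\geq0$ on $B$, define
\begin{equation}
\Gh(\rho,T)\equiv\inf\sum_zG(\psi^z_B,T),\qquad
F_\alpha(\rho\|\Sigma)\equiv\frac1s\log\sup_{T\geq0,\ \|T\|_\Sigma\leq1}\Gh(\rho,T).
\end{equation}
The infimum is over finite decompositions $\rho=\sum_z\psi^z$ into positive operators of rank at most one. In particular, $\Gh$ is subadditive in $\rho$. Our channel quantity is
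\begin{equation}
\Ut_\alpha(\N)\equiv\inf_{\sigma>0}\Ut_\alpha(\N\|\sigma),\qquad
\Ut_\alpha(\N\|\sigma)\equiv\sup_{\phi_{A'A}}F_\alpha\big(\N_{A\to B}(\phi_{A'A})\,\big\|\,\sigma_B\big),
\end{equation}
where $\sigma$ is a state and $\phi$ is a pure state. Since $F_\alpha$ is invariant under isometries on Alice's side, it suffices to take $A'\cong A$.

\section{Strong converse for arbitrary channels}

We need four lemmas. The first compares $F_\alpha$ with $\Dt_\alpha$ and treats feedback steps. The second is the reduction lemma, proved in Appendix~\ref{app:reduction}. The third uses it to treat channel steps. The fourth concerns the limit $\alpha\searrow1$ and is proved in Appendix~\ref{app:limit}.

\begin{lemma}\label{lem:basic}
Let $\rho_{AB}$ and $\Sigma_B>0$ be states.
\begin{enumerate}
\item[(a)] If $\rho$ is a mixture of pure states of Schmidt rank at most $\ell$, then
\[
\Dt_\alpha(\rho_B\|\Sigma)\leq F_\alpha(\rho\|\Sigma)\leq\Dt_\alpha(\rho_B\|\Sigma)+\log\ell.
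\]
\item[(b)] Every feedback step satisfies $F_\alpha(\Lambda(\rho)\|\mathcal L(\Sigma))\leq F_\alpha(\rho\|\Sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:G2} and \eqref{eq:dual}. For (b), let $T\geq0$ satisfy $\|T\|_{\mathcal L(\Sigma)}\leq1$. For every state $\omega$, data processing gives
\[
\Tr[\omega\,\mathcal L^\dagger(T)]\leq2^{s\Dt_\alpha(\mathcal L(\omega)\|\mathcal L(\Sigma))}\leq\big\|\Sigma^{-s/2}\omega\Sigma^{-s/2}\big\|_\alpha.
\]
Hence $\|\mathcal L^\dagger(T)\|_\Sigma\leq1$ by duality.

Let $\psi\geq0$ have rank one, and let $\{E_{uv}\}_v$ be Kraus operators of $\mathcal E_u$. The operators $\psi^{uv}\equiv(E_{uv}\otimes L_u)\psi(E_{uv}\otimes L_u)^\dagger$ decompose $\Lambda(\psi)$, and $\sum_v\psi^{uv}_B=L_u\psi_BL_u^\dagger$. Superadditivity in each argument and \eqref{eq:G1} give
\[
\sum_{u,v}G(\psi^{uv}_B,T)\leq\sum_uG(L_u\psi_BL_u^\dagger,T)=\sum_uG(\psi_B,L_u^\dagger TL_u)\leq G(\psi_B,\mathcal L^\dagger(T)).
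\]
Applying this to each term of a decomposition of $\rho$ yields $\Gh(\Lambda(\rho),T)\leq\Gh(\rho,\mathcal L^\dagger(T))$, which proves (b).
\end{proof}

For $\omega,\tau\geq0$ put
\[
Q(\omega,\tau)\equiv G(\omega,\tau^s)^\beta=\Tr\big[(\tau^{s/2}\omega\tau^{s/2})^\beta\big].
\]
Since $s=(1-\beta)/\beta$, this is the trace functional of the sandwiched R\'enyi relative entropy of order $\beta\in(\frac12,1)$. It is continuous and jointly concave \cite{FL13}.

\begin{lemma}[Reduction]\label{lem:reduction}
For any $\omega_{AC}\geq0$ and $\tau_{BC}\geq0$ there are states $\bar\rho_A$ and $\bar\tau_B$ such that every linear operator $K:A\to B$ satisfies
\begin{equation}
Q(K\omega_{AC}K^\dagger,\tau_{BC})\leq Q(\omega_C,\tau_C)\,Q(K\bar\rho K^\dagger,\bar\tau).
\label{eq:reduction}
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:chain}
Let $\rho_{A'AB'}$, $\Sigma_{B'}>0$, and $\sigma_B>0$ be states. Then
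\begin{equation}
F_\alpha\big(\N_{A\to B}(\rho)\,\big\|\,\sigma\otimes\Sigma\big)\leq F_\alpha(\rho\|\Sigma)+\Ut_\alpha(\N\|\sigma),
\end{equation}
where the cut is $A':BB'$ on the left and $A'A:B'$ on the right.
\end{lemma}

\begin{proof}
Let $T\geq0$ satisfy $\|T\|_{\sigma\otimes\Sigma}=1$. Then $T=(\sigma\otimes\Sigma)^{-s/2}\tau^s(\sigma\otimes\Sigma)^{-s/2}$ for a state $\tau_{BB'}$. Put $T'\equiv\Sigma^{-s/2}(\tau_{B'})^s\Sigma^{-s/2}$, so that $\|T'\|_\Sigma=1$.

Let $\psi_{A'AB'}\geq0$ have rank one. Apply Lemma~\ref{lem:reduction} to $\omega\equiv\Sigma^{-s/2}\psi_{AB'}\Sigma^{-s/2}$ and $\tau$. Put $\bar T\equiv\sigma^{-s/2}\bar\tau^s\sigma^{-s/2}$, so that $\|\bar T\|_\sigma=1$. Use \eqref{eq:reduction} with $\sigma^{-s/2}K$ in place of $K$, raise it to the power $1/\beta$, and apply \eqref{eq:G1}. We obtain
\begin{equation}
G(K\psi_{AB'}K^\dagger,T)\leq G(\psi_{B'},T')\,G(K\bar\rho K^\dagger,\bar T)\qquad\text{for all }K.
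\label{eq:perK}
\end{equation}

Let $\phi$ purify $\bar\rho$, and let $V:A\to BE$ be a Stinespring isometry of $\N$. Every rank-one decomposition of $\N(\phi)$ is produced, up to zero terms, by a POVM $\{|e_j\rangle\langle e_j|\}$ on $E$ \cite{HJW93}. It therefore has the form $\{K_j\phi K_j^\dagger\}$, where $K_j=\langle e_j|V$ are Kraus operators of $\N$. The same operators give a decomposition $\{K_j\psi K_j^\dagger\}$ of $\N(\psi)$. Summing \eqref{eq:perK} over $j$ and taking the infimum over decompositions of $\N(\phi)$, we find
\[
\Gh(\N(\psi),T)\leq G(\psi_{B'},T')\,\Gh(\N(\phi),\bar T)\leq G(\psi_{B'},T')\,2^{s\Ut_\alpha(\N\|\sigma)}.
\]
The operator $T'$ does not depend on $\psi$. Subadditivity of $\Gh$ thus gives $\Gh(\N(\rho),T)\leq\Gh(\rho,T')\,2^{s\Ut_\alpha(\N\|\sigma)}$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:limit}
Every channel satisfies $\limsup_{\alpha\searrow1}\Ut_\alpha(\N)\leq U(\N)$.
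\end{lemma}

These lemmas give the general bound.

\begin{theorem}\label{thm:main}
Let $\N$ be any finite-dimensional channel. Every $n$-round protocol of rate $R$ with classical feedback and no initial entanglement satisfies
\begin{equation}
\ps\leq2^{-n\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\left(R-\Ut_\alpha(\N)\right)}.
\label{eq:main}
\end{equation}
If $\N$ has a Kraus representation by operators of rank at most $\ell$, then
\begin{equation}
\ct_\alpha(\N)\leq\Ut_\alpha(\N)\leq\ct_\alpha(\N)+\log\ell.
\label{eq:rank}
\end{equation}
In particular, $\Ut_\alpha(\N)=\ct_\alpha(\N)$ when $\N$ is EB.
\end{theorem}

\begin{proof}
Fix $\alpha>1$ and $\sigma>0$. Let $\rho^m$ be the joint state when the message is $m$, and let $\Sigma$ be the reference state. Initially $F_\alpha(\rho^m\|\Sigma)=0$. By Lemmas~\ref{lem:basic}(b) and~\ref{lem:chain}, its final value is at most $n\Ut_\alpha(\N\|\sigma)$. By Lemma~\ref{lem:basic}(a), the same bound holds for the R\'enyi relative entropy between Bob's final state and $\Sigma$.

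Put $a_m\equiv\Tr[D^m\rho^m]$ and $b_m\equiv\Tr[D^m\Sigma]$. Data processing under the measurement $\{D^m,I-D^m\}$ gives
\[
a_m\leq2^{sn\Ut_\alpha(\N\|\sigma)}\,b_m^s.
\]
Since $\Sigma$ does not depend on $m$, we have $\sum_mb_m=1$. Concavity then gives $\frac1M\sum_mb_m^s\leq M^{-s}=2^{-snR}$. Averaging over $m$ and optimizing over $\sigma$ and $\alpha$ proves \eqref{eq:main}. The inequalities \eqref{eq:rank} follow from Lemma~\ref{lem:basic}(a) and \eqref{eq:radius}.
\end{proof}

\begin{corollary}[Strong converse bound]\label{cor:sc}
Suppose that $R>\inf_{k\geq1}\frac1kU(\N^{\otimes k})$. Then there is $c>0$, depending only on $\N$ and $R$, such that every $n$-round protocol of rate at least $R$ has $\ps\leq2^{-cn}$. This applies in particular if $R>U(\N)$ or $R>\max_\rho H(\N(\rho))$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:limit}, there are $k$ and $\alpha>1$ with $\Ut_\alpha(\N^{\otimes k})<kR$. Run $k$ independent copies of the protocol in parallel. This is an $n$-round protocol for $\N^{\otimes k}$ with rate at least $kR$ and success probability $\ps^k$. Theorem~\ref{thm:main} gives the claim with $c=s\big(R-\frac1k\Ut_\alpha(\N^{\otimes k})\big)$. Finally, $E_F(\N(\phi^x))\leq H(\N(\phi^x_A))$, so \eqref{eq:U} implies $U(\N)\leq\max_\rho H(\N(\rho))$.
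\end{proof}

By a \emph{flagged mixture} we mean a channel $\rho\mapsto\lambda\rho\oplus(1-\lambda)\mathcal B(\rho)$, where $0\leq\lambda\leq1$ and $\mathcal B$ is EB. Noiseless, erasure, and EB channels are special cases. The capacity of a flagged mixture was found in \cite{Wil26a}, and the exponent of the erasure channel in \cite{Wil26b}.

\begin{corollary}\label{cor:flag}
Let $\N=\N_1\otimes\dots\otimes\N_k$, where each $\N_i$ is a flagged mixture. Then $\Ut_\alpha(\N)=\ct_\alpha(\N)=\sum_i\ct_\alpha(\N_i)$ for all $\alpha>1$. Consequently \eqref{eq:DW} holds, $C_\leftarrow(\N)=\sum_i\chi(\N_i)$, and \eqref{eq:MO} is an equality.
\end{corollary}

\begin{proof}
First let $k=1$. By data processing, the infimum in \eqref{eq:radius} may be restricted to block-diagonal states $\sigma=\sigma_1\oplus\sigma_2$. Let $T\geq0$ satisfy $\|T\|_\sigma\leq1$ and have diagonal blocks $T_1,T_2$. Pinching does not increase Schatten norms, so the numbers $t_i\equiv\|T_i\|_{\sigma_i}$ satisfy $t_1^{1/s}+t_2^{1/s}\leq1$. Choose rank-one Kraus operators for $\mathcal B$. For a pure input $\phi$ with $\phi_A=\rho$, \eqref{eq:G2} and \eqref{eq:G3} give
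\[
\Gh(\N(\phi),T)\leq\lambda t_1\Tr[\rho\sigma_1^{-s}]+(1-\lambda)\Tr[\mathcal B(\rho)T_2].
\]
The right side is linear in $\rho$, so it is largest at a pure state. For pure $\rho$ it is at most
\[
t_1\big\|\lambda\sigma_1^{-s/2}\rho\sigma_1^{-s/2}\big\|_\alpha+t_2\big\|(1-\lambda)\sigma_2^{-s/2}\mathcal B(\rho)\sigma_2^{-s/2}\big\|_\alpha\leq2^{s\Dt_\alpha(\N(\rho)\|\sigma)},
\]
by the scalar H\"older inequality. Hence $\Ut_\alpha(\N)\leq\ct_\alpha(\N)$.

For general $k$, applying Lemma~\ref{lem:chain} once to each factor shows that $\Ut_\alpha$ is subadditive. Since $\ct_\alpha$ is superadditive,
\[
\sum_i\ct_\alpha(\N_i)\leq\ct_\alpha(\N)\leq\Ut_\alpha(\N)\leq\sum_i\Ut_\alpha(\N_i)\leq\sum_i\ct_\alpha(\N_i).
\]
The remaining claims follow from Theorem~\ref{thm:main}, the limit $\ct_\alpha\to\chi$, and achievability of $\chi$.
\end{proof}

\section{Strong converse for unital qubit channels}

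Up to unitaries on the input and output, every unital qubit channel has the form
\begin{equation}
\N_p(\rho)=\sum_{j=0}^3p_jP_j\rho P_j,\qquad p_0\geq p_1\geq p_2\geq p_3,
\end{equation}
where $P_0=I$ and $P_1,P_2,P_3$ are the Pauli matrices. It is EB exactly when $p_0\leq\frac12$. Put
\[
q_0\equiv p_0+p_1,\qquad q_1\equiv p_2+p_3.
\]
The largest singular value of its action on Bloch vectors is $q_0-q_1$. On the eigenbasis of $P_1$ it acts as a binary symmetric channel with crossover probability $q_1$. These two facts give matching upper and lower bounds in \eqref{eq:radius}, so
\begin{equation}
\ct_\alpha(\N_p)=1+\frac1{\alpha-1}\log(q_0^\alpha+q_1^\alpha).
\label{eq:chip}
\end{equation}

We use the decomposition behind King's additivity theorem. It depends on the input state.

\begin{lemma}[\cite{Kin02}]\label{lem:king}
For every qubit state $\rho$ there are finitely many probabilities $c_i$, unitaries $W_i$, and traceless Hermitian unitaries $Z_i$ with $\Tr[\rho Z_i]=0$, such that
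\[
\N_p(X)=\sum_ic_i\,W_i\big(q_0X+q_1Z_iXZ_i\big)W_i^\dagger\qquad\text{for all }X.
\]
\end{lemma}

\begin{theorem}\label{thm:qubit}
Every $n$-round protocol for $\N_p$ with classical feedback and no initial entanglement satisfies \eqref{eq:DW} in each of the following cases:
\begin{enumerate}
\item[(a)] $\alpha\geq2$;
\item[(b)] $1<\alpha<2$ and $p_2^2\,q_0^{2-\alpha}\leq p_1^2\,q_1^{2-\alpha}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $r\equiv1/s\in(1,2]$, so that $x\mapsto x^r$ is operator convex. Let $\nu\equiv(q_0^\alpha+q_1^\alpha)^{1/\alpha}$. For $X_0,X_1\geq0$ we have
\begin{equation}
(q_0X_0+q_1X_1)^r\leq\nu^r(X_0^r+X_1^r).
\label{eq:opholder}
\end{equation}
This is trivial if $q_1=0$. Otherwise, apply operator convexity to the operators $q_jX_j/w_j$ with weights $w_j\equiv q_j^\alpha/\nu^\alpha$, and note that $w_j^{1-r}q_j^r=\nu^r$.

Fix $m$ and a point in the protocol at which $k$ channel uses remain. Let $\Omega$ be the operator on both parties' systems obtained by pulling $D^m$ back through the remaining steps. Let $\Theta$ be the operator on Bob's system obtained by pulling $D^m$ back through the reference evolution with $\sigma=I/2$. We claim that
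\begin{equation}
\Tr[\kappa\,\Omega^r]\leq(2\nu^r)^k\Tr[\kappa_{\mathrm{Bob}}\Theta]\qquad\text{for every separable state }\kappa.
\label{eq:induct}
\end{equation}
The state $\kappa$ is only a test state; the actual state of the protocol may be entangled. We use backward induction, with primes marking the operators after the step under consideration. At the end of the protocol the claim follows from $(D^m)^r\leq D^m$.

For a feedback step, $\Omega=\Lambda^\dagger(\Omega')$ and $\Theta=\mathcal L^\dagger(\Theta')$. The map $\Lambda^\dagger$ is unital and completely positive, so the operator Jensen inequality \cite{Cho74} gives $\Omega^r\leq\Lambda^\dagger\big((\Omega')^r\big)$. The state $\Lambda(\kappa)$ is separable and has marginal $\mathcal L(\kappa_{\mathrm{Bob}})$. The induction hypothesis for $\Lambda(\kappa)$ therefore gives \eqref{eq:induct}.

For a channel step, $\Omega=\N_p^\dagger(\Omega')$ and $\Theta=\frac12\Tr_B\Theta'$. Since \eqref{eq:induct} is linear in $\kappa$, it suffices to treat $\kappa=a_{A'A}\otimes b_{B'}$. Apply Lemma~\ref{lem:king} to $a_A$, and put $\Omega_i\equiv W_i^\dagger\Omega'W_i$. Operator convexity and \eqref{eq:opholder} give
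\[
\Omega^r\leq\sum_ic_i\big(q_0\Omega_i+q_1Z_i\Omega_iZ_i\big)^r\leq\nu^r\sum_ic_i\big(\Omega_i^r+Z_i\Omega_i^rZ_i\big).
\]
It follows that
\[
\Tr[(a\otimes b)\Omega^r]\leq2\nu^r\Tr\big[(a'\otimes b)(\Omega')^r\big],\qquad
a'_{A'B}\equiv\sum_ic_i\,W_i\,\frac{a+Z_iaZ_i}{2}\,W_i^\dagger.
\]
Each term of $a'$ results from measuring the qubit in the eigenbasis of $Z_i$, so $a'$ is separable across $A':B$. The outcomes are equally likely because $\Tr[a_AZ_i]=0$, so $a'_B=I/2$. The induction hypothesis for $a'\otimes b$ now gives \eqref{eq:induct}.

At the start of the protocol, $\Omega$ and $\Theta$ are the numbers $a_m$ and $b_m$ from the proof of Theorem~\ref{thm:main}. Thus
\[
\ps^r\leq\frac1M\sum_ma_m^r\leq\frac{(2\nu^r)^n}{M}.
\]
By \eqref{eq:chip}, $\log(2\nu^r)=\ct_\alpha(\N_p)$. This proves (a).

(b) Now $s<\frac12$. Put $\gamma\equiv1/(1-2s)$. For a string $\mathbf j=(j_1,\dots,j_n)$, let $f(\mathbf j)\in[0,1]$ be the success probability of the protocol when the $i$th channel use is replaced by the unitary $P_{j_i}$. Let $p'$ be any decreasing probability vector whose support contains that of $p$. H\"older's inequality and $f^{1/(2s)}\leq f$ give
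\[
\ps=\sum_{\mathbf j}p^{\otimes n}(\mathbf j)f(\mathbf j)
\leq\Big(\sum_{\mathbf j}(p')^{\otimes n}(\mathbf j)f(\mathbf j)\Big)^{2s}\Big(\sum_{j:\,p_j>0}p_j^\gamma(p_j')^{1-\gamma}\Big)^{n(1-2s)}.
\]
The first sum on the right is the success probability of the same protocol over $\N_{p'}$. Bounding it by part (a) at order two, we obtain
\begin{equation}
\ps\leq2^{-ns\left(R-\ct_2(\N_{p'})-2D_\gamma(p\|p')\right)},
\label{eq:tilt}
\end{equation}
where $D_\gamma$ is the classical R\'enyi divergence.

If $q_1=0$, take $p'=p$; then $\ct_2(\N_p)=\ct_\alpha(\N_p)=1$ and we are done. Otherwise put $z_1\equiv q_0^{\alpha/2}+q_1^{\alpha/2}$ and $z_2\equiv q_0^\alpha+q_1^\alpha$, and take
\[
p'\equiv\frac1{z_1}\big(p_0q_0^{\alpha/2-1},\ p_1q_0^{\alpha/2-1},\ p_2q_1^{\alpha/2-1},\ p_3q_1^{\alpha/2-1}\big).
\]
The hypothesis in (b) says exactly that $p_1'\geq p_2'$, so $p'$ is decreasing. By \eqref{eq:chip} and the identity $(1-\frac\alpha2)(\gamma-1)=\alpha-1$,
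\[
\ct_2(\N_{p'})=1+\log z_2-2\log z_1,\qquad D_\gamma(p\|p')=\log z_1+\frac{1-2s}{2s}\log z_2.
\]
Hence $\ct_2(\N_{p'})+2D_\gamma(p\|p')=1+\frac{1-s}{s}\log z_2=\ct_\alpha(\N_p)$, and \eqref{eq:tilt} becomes \eqref{eq:DW}.
\end{proof}

\begin{corollary}[Capacity and exact exponent]\label{cor:qubit}
If $p$ satisfies \eqref{eq:region}, then $C_\leftarrow(\N_p)=1-h_2(q_1)$ and
\begin{equation}
E_\leftarrow(\N_p,R)=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\Big(R-1-\frac1{\alpha-1}\log(q_0^\alpha+q_1^\alpha)\Big).
\end{equation}
This exponent is positive at every rate above the capacity.
\end{corollary}

\begin{proof}
For $1<\alpha<2$ we have $(q_1/q_0)^{2-\alpha}\geq q_1/q_0$, so \eqref{eq:region} implies the hypothesis of Theorem~\ref{thm:qubit}(b). Thus \eqref{eq:DW} holds for all $\alpha>1$, and it matches \eqref{eq:MO}. As $\alpha\searrow1$, the quantity \eqref{eq:chip} tends to the achievable rate $1-h_2(q_1)$.
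\end{proof}

For example, let bit flips and phase flips occur independently with probabilities $x$ and $y$, where $0<x\leq y\leq\frac12$. Then \eqref{eq:region} reads $\frac{x}{1-x}\leq\big(\frac{y}{1-y}\big)^2$, which holds whenever $x\leq y^2$. Under this condition $C_\leftarrow=1-h_2(x)$. These channels have full Kraus rank and tend to the identity as $y\to0$.

\begin{remark}
Corollary~\ref{cor:qubit} cannot be obtained from \eqref{eq:U}, because $U(\N_p)>\chi(\N_p)$ whenever $p_0>\frac12$ and $q_1>0$. To see this, use two equally likely inputs whose marginals have weights $(1-\varepsilon,\varepsilon)$ and $(\varepsilon,1-\varepsilon)$ in the eigenbasis of $P_1$. Then $I(X;B)=\chi(\N_p)-O(\varepsilon)$. Both outputs have concurrence $2(2p_0-1)\sqrt{\varepsilon(1-\varepsilon)}$ \cite{Kon08}, so their entanglement of formation is of order $\varepsilon\log(1/\varepsilon)$ \cite{Woo98}. Compare the discussion of the depolarizing channel in \cite[Section~7.4]{Wil26a}.
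\end{remark}

\begin{remark}
Inequality \eqref{eq:tilt} does not require \eqref{eq:region}. Letting $s\searrow0$ shows that $\ct_2(\N_{p'})+2D(p\|p')$ is always an exponential strong converse bound. For the depolarizing channel $p=(1-\varepsilon,\frac\varepsilon3,\frac\varepsilon3,\frac\varepsilon3)$, the choice $p'=(1-3\varepsilon,\varepsilon,\varepsilon,\varepsilon)$ gives $1-2\varepsilon\log3+O(\varepsilon^2)$. For small $\varepsilon>0$ this is below $U(\N_p)$, since a maximally entangled input gives
\[
U(\N_p)\geq h_2\big(\tfrac12+\sqrt{\varepsilon(1-\varepsilon)}\big)=1-2\varepsilon\log e+O(\varepsilon^2).
\]
\end{remark}

\section{Conclusion}

The bound of Ding and Wilde is the entanglement-breaking case of an inequality valid for all finite-dimensional channels. In that inequality, a channel use is charged both for the information it delivers and for the entanglement it creates. For products of flagged mixtures, and for unital qubit channels satisfying \eqref{eq:region}, entanglement and feedback together improve neither the capacity nor the strong converse exponent.

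For a general channel, Corollary~\ref{cor:sc} gives a strong converse at an upper bound on $C_\leftarrow$. We have not shown that the strong converse holds at $C_\leftarrow$ itself. Nor have we determined $C_\leftarrow$ for the qubit depolarizing channel, or for the Hadamard channels asked about in \cite{DW18}. For the depolarizing channel, the obstacle in our argument is that $x^r$ is not operator convex when $r>2$. A substitute for that step at all orders would settle every unital qubit channel.

\appendix

\section{Proof of the reduction lemma}
\label{app:reduction}

We use the three-matrix Araki--Lieb--Thirring inequality of Sutter, Berta, and Tomamichel \cite{SBT17}. For each $s\in(0,1)$ there is a probability measure $\mu_s$ on $\mathbb R$ such that all positive definite $X_1,X_2,X_3$ satisfy
\begin{equation}
\log\Big\|\,\big|X_1^sX_2^sX_3^s\big|^{1/s}\Big\|_2\leq\int d\mu_s(t)\,\log\big\|X_1^{1+it}X_2^{1+it}X_3^{1+it}\big\|_2.
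\label{eq:SBT}
\end{equation}
Step~2 below is a chain rule for optimized conditional R\'enyi entropies, of the kind studied in \cite{FKRV25}. We prove it by tensorizing optimality conditions, a method used for additivity problems in \cite{RT24}.

\paragraph{Step 1: a linear upper bound on $Q$.}
We show that for $\omega,\tau\geq0$ and $\xi,\eta>0$ on the same space,
\begin{equation}
Q(\omega,\tau)\leq\beta\Tr\big[\omega\,\xi^{s/2}\eta^{-s}\xi^{s/2}\big]
+(1-\beta)\int d\mu_s(t)\,\Tr\big[\tau\,\xi^{-\frac{1-it}2}\eta\,\xi^{-\frac{1+it}2}\big].
\label{eq:tangent}
\end{equation}
By continuity assume $\tau>0$. Apply \eqref{eq:holder} to
\[
\omega^{1/2}\tau^{s/2}=\big(\omega^{1/2}\xi^{s/2}\eta^{-s/2}\big)\big(\eta^{s/2}\xi^{-s/2}\tau^{s/2}\big).
\]
This gives $Q(\omega,\tau)\leq a^\beta b^{1-\beta}\leq\beta a+(1-\beta)b$, where $a$ is the first trace in \eqref{eq:tangent} and $b\equiv\|\eta^{s/2}\xi^{-s/2}\tau^{s/2}\|_{2/s}^{2/s}$. Now use \eqref{eq:SBT} with $(X_1,X_2,X_3)=(\eta^{1/2},\xi^{-1/2},\tau^{1/2})$, followed by concavity of the logarithm. This bounds $b$ by the integral in \eqref{eq:tangent}.

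\paragraph{Step 2: finite sums.}
Let $\mathcal K_1,\dots,\mathcal K_l$ be completely positive maps from $A$ to $B$. We show that
\begin{equation}
\sum_jQ\big(\mathcal K_j(\omega_{AC}),\tau_{BC}\big)\leq c\,Q(\omega_C,\tau_C),\qquad
c\equiv\max_{\rho_A,\,\xi_B}\sum_jQ(\mathcal K_j(\rho),\xi),
\label{eq:sum}
\end{equation}
where the maximum is over states. Both sides are continuous in the maps and in $\omega,\tau$. We may therefore assume that $\omega_C,\tau_C>0$ and that each $\mathcal K_j$ sends all states to positive definite operators.

Let $(\rho_*,\xi_*)$ attain the maximum, and put $\kappa_j\equiv\mathcal K_j(\rho_*)$. Then $\xi_*>0$. Indeed, suppose that its kernel has projector $\Pi\neq0$. Adding $\varepsilon\Pi$ to $\xi_*$ adds $\varepsilon^s\Pi$ to $\xi_*^s$. This raises $Q(\kappa_j,\xi_*)=\Tr[(\kappa_j^{1/2}\xi_*^s\kappa_j^{1/2})^\beta]$ by at least a positive constant times $\varepsilon^s$, because the derivative of $x^\beta$ is bounded away from zero on bounded intervals. Renormalizing costs only $O(\varepsilon)$, which contradicts maximality.

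Define
\[
\eta_j\equiv(\xi_*^{s/2}\kappa_j\xi_*^{s/2})^\beta,\qquad Y_j\equiv\xi_*^{s/2}\eta_j^{-s}\xi_*^{s/2}.
\]
Then $\Tr[\kappa_jY_j]=\Tr\eta_j$ and $\sum_j\Tr\eta_j=c$. The gradient of $Q(\cdot,\xi_*)$ at $\kappa_j$ is $\beta Y_j$, so optimality of $\rho_*$ gives
\begin{equation}
\sum_j\mathcal K_j^\dagger(Y_j)\leq c\,I_A.
\label{eq:opt1}
\end{equation}
As a function of $S=\xi^s$, the objective has gradient $\beta S^{-1/2}\big(\sum_j\eta_j\big)S^{-1/2}$ at $S=\xi_*^s$. The constraint $\Tr S^{1/s}=1$ has gradient proportional to $S^{1/s-1}$. The two gradients are parallel, so $\sum_j\eta_j$ is proportional to $\xi_*$. Taking traces gives
\begin{equation}
\sum_j\eta_j=c\,\xi_*.
\label{eq:opt2}
\end{equation}

Similarly, put $\eta_C\equiv(\tau_C^{s/2}\omega_C\tau_C^{s/2})^\beta$ and $Y_C\equiv\tau_C^{s/2}\eta_C^{-s}\tau_C^{s/2}$, so that
\[
\Tr[\omega_CY_C]=\Tr\eta_C=Q(\omega_C,\tau_C).
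\]
Apply \eqref{eq:tangent} to the $j$th term of \eqref{eq:sum}, with $\xi=\xi_*\otimes\tau_C$ and $\eta=\eta_j\otimes\eta_C$. By \eqref{eq:opt1}, the first traces sum to
\[
\sum_j\Tr\big[\omega_{AC}\,\big(\mathcal K_j^\dagger(Y_j)\otimes Y_C\big)\big]\leq c\Tr\eta_C.
\]
By \eqref{eq:opt2}, for each $t$ the integrands sum to
\[
c\Tr\Big[\tau_{BC}\Big(I_B\otimes\tau_C^{-\frac{1-it}2}\eta_C\,\tau_C^{-\frac{1+it}2}\Big)\Big]=c\Tr\eta_C.
\]
Adding these with weights $\beta$ and $1-\beta$ proves \eqref{eq:sum}.

\paragraph{Step 3: one pair of states for all operators.}
For $K:A\to B$ define
\[
g_K(\rho,\xi)\equiv Q(\omega_C,\tau_C)\,Q(K\rho K^\dagger,\xi)-Q(K\omega_{AC}K^\dagger,\tau_{BC}).
\]
This function is continuous and concave on the compact convex set of pairs of states. Given $K_1,\dots,K_l$ and a probability vector $w$, apply \eqref{eq:sum} to $\mathcal K_j=w_j^{1/\beta}K_j(\cdot)K_j^\dagger$. This gives $\max_{\rho,\xi}\sum_jw_jg_{K_j}(\rho,\xi)\geq0$. By Sion's minimax theorem \cite{Sio58}, a single pair $(\rho,\xi)$ satisfies $g_{K_j}(\rho,\xi)\geq0$ for all $j$.

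The closed sets $\{g_K\geq0\}$ thus have the finite intersection property. By compactness they have a common point $(\bar\rho,\bar\tau)$. This proves Lemma~\ref{lem:reduction}.\qed

\section{The limit of orders tending to one}
\label{app:limit}

We prove Lemma~\ref{lem:limit}. In \eqref{eq:U}, write $I(X;B)=\inf_{\sigma>0}\sum_xp(x)D(\N(\phi^x_A)\|\sigma)$. The resulting objective is convex in $\sigma$. It is linear and continuous in the probability measure on the compact set of pure inputs with $A'\cong A$, and by Carath\'eodory's theorem finite ensembles give the same maximum as general measures. The minimax theorem therefore yields
\begin{equation}
U(\N)=\inf_{\sigma>0}\max_\phi\big[D(\N(\phi_A)\|\sigma)+E_F(\N(\phi))\big].
\label{eq:Uradius}
\end{equation}

Fix $\sigma>0$. For a pure input $\phi$, let $\N(\phi)=\sum_jw_j\psi^j$ be a decomposition attaining $E_F$, and put $X_s\equiv\sum_jw_j(\psi^j_B)^{1-s}$. By \eqref{eq:G3}, $\Gh(\N(\phi),T)\leq\Tr[X_sT]$. Hence \eqref{eq:dual} gives
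\begin{equation}
F_\alpha(\N(\phi)\|\sigma)\leq\frac1s\log\Tr X_s+\Dt_\alpha\Big(\frac{X_s}{\Tr X_s}\,\Big\|\,\sigma\Big).
\label{eq:Fupper}
\end{equation}
As $s\searrow0$, the function $(x^{1-s}-x)/s$ decreases to $-x\ln x$. The convergence is uniform on $[0,1]$ by Dini's theorem. Consequently
\[
X_s=\N(\phi_A)+O(s),\qquad\frac1s\log\Tr X_s=E_F(\N(\phi))+o(1),
\]
with error bounds depending only on $s$ and $\dim B$.

Dini's theorem also shows that $\Dt_\alpha(\cdot\|\sigma)$ converges to the continuous function $D(\cdot\|\sigma)$ uniformly on states. The right side of \eqref{eq:Fupper} therefore converges to the bracket in \eqref{eq:Uradius}, uniformly in $\phi$. Taking the supremum over $\phi$, then the limit, and then the infimum over $\sigma$ proves the lemma.\qed

\end{document}
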